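# How many surveys does regression on a noisy network need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression model of Le and Li, the response depends on covariates and on the $K$ leading eigenvectors of an unobserved matrix of edge probabilities. Their estimator needs degrees above $\sqrt n$, and they ask whether bias correction can relax this. We study the question for $T$ independent surveys of a network with expected degrees at most $d$, where $d\ge1$, and edge probabilities at most $d/m$. We assume a bounded design and an eigengap condition.

For fixed $K\ge 2T$, root-$n$ estimation is possible uniformly over such models if and only if $m\gtrsim n^{1/(2T)}$. The minimax rate is $n^{-1/2}+m^{-T}$ once $m\ge n^{1/K}$. Correction therefore succeeds under the customary condition $m\asymp n$. But if edge probabilities are unrestricted ($m=d$) and $K\ge2$, no method based on one survey crosses the $\sqrt n$ barrier. For polynomially growing degrees, a jackknife gives oracle inference above the threshold.

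For fixed $d$ and $m$ and known noise variance, the minimax rate is $1$, $n^{-1/4}$ or $n^{-1/2}$ according as $T$ is below, equal to or above $2K-1$. The lower bounds assume that the covariate space meets the eigenspace trivially and that the regularity constant of the class is small enough.

*Keywords:* Network-linked data; Network perturbation; Repeated measurements; Jackknife; Minimax rate

## 1. Introduction

A friendship survey is a noisy record of social relations, and a regression that adjusts for the network inherits this noise. Le and Li (2022) model the network effect as a vector in the leading eigenspace of the edge probability matrix $P$. They estimate that space from the adjacency matrix. At degree $d$ the resulting coefficients can have bias of order $1/d$, so their inference breaks down at $d\asymp\sqrt n$. This negative result concerns one estimator, and they leave open how much a bias correction could achieve.

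The same requirement appears for generalized linear models (Wang et al., 2024) and for a latent space model with peer effects (Zhang et al., 2026). Corrections exist for other network regressors. Cai (2022) corrects regressions on degree and diffusion centrality, and widens the confidence intervals for eigenvector centrality. Li et al. (2025) remove the $\sqrt n$ requirement for local subgraph counts.

These corrections assume $P_{ij}=O(d/n)$, as does the random graph theory of Le and Li. Under that assumption, two independent surveys of a sparse network have almost no edges in common. In the school data analysed by Le and Li, roughly half of the edges recur between the two waves (Wang et al., 2024).

We therefore introduce a second parameter $m\in[d,n]$ and assume only $P_{ij}\le d/m$. One may think of $m$ as the size of the pool from which a person's reported contacts are drawn. The customary setting is $m=n$, while $m=d$ leaves the edge probabilities unrestricted. The recurrence rate $\sum P_{ij}^2/\sum P_{ij}$ is at most $d/m$, so a survey that replicates well has $m\asymp d$.

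We show that the limits of estimation are set by $m$ and by the number $T$ of surveys. Table 1 summarizes the results. With $T=1$ and $m=d$, its first row turns the phase transition of Le and Li into a limit for all estimators. With two surveys and $K\ge4$, the transition moves to $n^{1/4}$.

**Table 1.** Results for fixed $K$ and $T$ under Assumptions 1–3. The lower bounds take $r=0$ and a small regularity constant $\rho$, which depends on $m$ in the last column.

| Surveys | Root-$n$ estimation is possible | Minimax rate for fixed $d,m$ |
|---|---|---|
| $T\le K/2$ | if and only if $m\gtrsim n^{1/(2T)}$ | $1$ |
| $K/2<T\le 2K-2$ | if $m\gtrsim n^{1/(2T)}$ | $1$ |
| $T=2K-1$ | if $m\gtrsim n^{1/(2T)}$ | $n^{-1/4}$ |
| $T\ge 2K$ | for all $m\ge d\ge1$ | $n^{-1/2}$ |

The lower bounds are the main contribution. A set of $T$ surveys sees each $P_{ij}$ only through its first $T$ powers. That alone proves nothing, because the mean response is tied exactly to $P$ and could act as a further survey. We construct models in which the regression coefficient is an eigenvalue of $P/d$, while the covariates and the mean response are nearly unaffected by the edges that move this eigenvalue.

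Replicates are known to matter in other network problems. Chang et al. (2022) show that subgraph densities cannot be estimated from one noisy network with two unknown error rates, and that three copies suffice. Lewbel et al. (2025) use repeated measures to estimate peer effects under misclassification. Ghoshdastidar et al. (2020) find a sharp difference between one and two graphs in two-sample testing with arbitrary $P$.

Our estimator combines the generalized jackknife (Schucany et al., 1971) with simulation–extrapolation (Cook and Stefanski, 1994). Moment-matching priors are a standard device (Cai and Low, 2011). The number $2K-1$ and the use of polynomials that vanish at two sets of atoms come from mixture theory (Teicher, 1963; Wu and Yang, 2020).

Section 2 gives the model and the method. Section 3 contains the inference theory and Section 4 the lower bounds. All proofs are in the appendix.

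## 2. Network regression model

We write $\|\cdot\|$ for the Euclidean and spectral norms. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. Coordinate vectors are denoted by $e_1,e_2,\dots$. Unless stated otherwise, constants $c,C>0$ do not depend on $n$, $d$ or $m$.

### 2.1. A regression model with repeated surveys

Let $P\in[0,1]^{n\times n}$ be symmetric. We observe independent symmetric matrices $A^{(1)},\dots,A^{(T)}$ whose entries on and above the diagonal are independent Bernoulli$(P_{ij})$ variables. We also observe a fixed design $X\in\mathbb R^{n\times p}$, normalized so that $X^\top X=nI_p$, and
$$Y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),$$
where $\sigma>0$ is fixed and $\epsilon$ is independent of the surveys.

Let $S_K(P)$ be the span of the $K$ leading eigenvectors of $P$, and let $\Pi$ be the orthogonal projection onto it. Put $\mathcal R=\mathrm{col}(X)\cap S_K(P)$. The model of Le and Li is
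$$\mu-X\beta\in S_K(P),\qquad X\beta\perp\mathcal R. \tag{1}$$
With $\Omega=X^\top(I-\Pi)X/n$, the second condition says $\beta\perp\ker\Omega$. Hence $\beta=\Omega^+X^\top(I-\Pi)\mu/n$. An oracle who knew $P$ would use
$$\hat\beta^{\rm or}=\Omega^+X^\top(I-\Pi)Y/n\sim N(\beta,\sigma^2\Omega^+/n).$$

Let $1\le d\le m\le n$ and fix $\rho\in(0,1)$. Write $Q=P/d$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

**Assumption 1 (Degree and pool size).** $\|P\|_\infty\le d$ and $\max_{ij}P_{ij}\le d/m$.

**Assumption 2 (Bounded design).** The entries of $X$ and $\mu$ are at most $1/\rho$ in absolute value. The matrix $\Omega$ has exactly $r=\dim\mathcal R<p$ zero eigenvalues, and its other eigenvalues are at least $\rho$.

**Assumption 3 (Eigengap).** For some $\tau\ge\rho$ we have $\lambda_K>\tau>\lambda_{K+1}$, and $G(z)=(z-Q)^{-1}$ satisfies $\|G(z)\|_\infty\le1/\rho$ on the circle $\Gamma$ with diameter $[\tau,2]$.

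Since $G$ is symmetric, $\|G\|\le\|G\|_\infty$, so $\lambda_K-\lambda_{K+1}\ge2\rho$. When $m=n$, the identity $zG=I+QG$ gives $\|G\|_\infty\le(1+\|G\|)/\tau$. In that case an ordinary eigengap, as assumed by Le and Li, is enough. Assumption 3 is also preserved by disjoint unions with a common $\tau$.

Let $\mathcal M$ be the set of triples $(P,X,\mu)$ satisfying (1) and Assumptions 1–3. The minimax risk is
$$\mathfrak R=\inf_{\hat\beta}\sup_{\mathcal M}\mathbb E\|\hat\beta-\beta\|,$$
where the estimator may know $d,m,K,r,\rho$ and $\sigma$. Note that $\|\beta\|\le\rho^{-2}$ on $\mathcal M$.

### 2.2. Statistical inference method

Pooling surveys lowers the noise, and deleting edges at random raises it. We compute the eigenspace at several noise levels and extrapolate. For an integer $R\ge1$, define
$$a_t=\frac{(-1)^{T-t}\,t^T}{t!\,(T-t)!}\quad(1\le t\le T),\qquad b_x=(-1)^{x-1}\binom Rx\quad(1\le x\le R).$$
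A finite difference annihilates polynomials of lower degree, which gives
$$\sum_ta_tt^{-\nu}=\mathbf 1(\nu=0)\quad(0\le\nu<T),\qquad \sum_xb_xx^{i}=\mathbf 1(i=0)\quad(0\le i<R). \tag{2}$$

**Algorithm 1 (Jackknife across surveys).** Given $X$, $Y$, the surveys, $K$, $r$ and $R$:

1. For each $t\le T$ and $x\le R$, retain each edge of each of the first $t$ surveys independently with probability $1/x$. Let $\hat Q_{t,x}$ be the sum of the thinned matrices, multiplied by $x/(td)$.
2. Let $\hat\Pi_{t,x}$ project onto the $K$ leading eigenvectors of $\hat Q_{t,x}$. Put $\hat\Pi=\sum_{t,x}a_tb_x\hat\Pi_{t,x}$.
3. Put $\hat\Omega=X^\top(I-\hat\Pi)X/n$. Form $\hat\Omega^-$ by inverting its $p-r$ largest eigenvalues and setting the others to zero.
4. Return $\hat\beta=\hat\Omega^-X^\top(I-\hat\Pi)Y/n$ and $\hat\sigma^2=\|(I-\hat\Pi)(Y-X\hat\beta)\|^2/n$.

The output does not depend on $d$. For $T=R=1$, $\hat\beta$ is the estimator of Le and Li. For $T=2$ and $R=1$, $\hat\Pi$ is twice the projection from the averaged network minus the projection from the first survey.

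## 3. Inference theory

**Theorem 1 (Distance to the oracle).** *Fix $p,T,R,\rho$, and let $K$ be arbitrary. If $d\ge\log n$, then, uniformly over $\mathcal M$, Algorithm 1 satisfies*
$$\|\hat\beta-\hat\beta^{\rm or}\|=O_P(\Delta_n),\qquad \Delta_n=(nd)^{-1/2}+m^{-T}+d^{-\max(R,T)}.$$
*If also $\sqrt n\Delta_n\to0$, then for unit vectors $\omega$ with $\omega^\top\Omega^+\omega$ bounded away from zero,*
$$\frac{\sqrt n\,\omega^\top(\hat\beta-\beta)}{\hat\sigma\,(\omega^\top\hat\Omega^-\omega)^{1/2}}\xrightarrow{d}N(0,1).$$

Oracle inference thus holds without thinning when $d\gg n^{1/(2T)}$. If $d\ge n^{c}$ and $R>1/(2c)$, it holds when $m\gg n^{1/(2T)}$.

**Remark 1.** The proof bounds bilinear forms in $\hat\Pi-\Pi$. It does not use the vector bound in Theorem 4 of Le and Li (arXiv version), which cannot hold as stated. Indeed, take $T=R=1$ and a unit vector $v\in S_K(P)$. Then $\|(\hat\Pi-\Pi)v\|^2=|v^\top(\hat\Pi-\Pi)v|$, and this is of order $1/d$ in the example of their Theorem 5. Under our assumptions, Theorem 1 confirms their conclusion about $\hat\beta$.

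For fixed $K$, finitely many moments determine $\beta$. Let
$$M_j=n^{-1}(X,\mu)^\top Q^j(X,\mu),$$
and let $M_j^\circ$ consist of the first $p$ rows of $M_j$.

**Proposition 1 (Stability).** *For fixed $K$, any two members of $\mathcal M$ with the same $X$ satisfy*
$$\|\beta-\beta'\|\le C\max_{0\le j\le 2K}\|M_j^\circ-M_j'^\circ\|,\qquad \|\beta-\beta'\|^2\le C\max_{0\le j\le 2K-1}\|M_j-M_j'\|.$$

Fitting these moments gives bounds at every degree. We make no computational claim for this second estimator.

**Theorem 2 (Upper bounds).** *Fix $p,K,T,\rho$. For all $1\le d\le m\le n$,*
$$\mathfrak R\le C(n^{-1/2}+m^{-T}).$$
*Moreover, $\mathfrak R\le Cn^{-1/4}$ if $T=2K-1$, and $\mathfrak R\le Cn^{-1/2}$ if $T\ge2K$.*

Only the $n^{-1/4}$ bound uses knowledge of $\sigma$.

## 4. Phase transitions

### 4.1. Few surveys: the threshold $n^{1/(2T)}$

**Theorem 3 (Limits of bias correction).** *Fix $p$, $T$ and $K\ge2T$. Let $r=0$ and $\rho\le\rho_0(p,K)$. For all large $n$ and all $1\le d\le m\le n$,*
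$$\mathfrak R\ge c\,\{n^{-1/2}+\max(m,n^{1/K})^{-T}\}.$$
*Moreover, $\sqrt n\,\mathfrak R\to\infty$ along every sequence with $m=o(n^{1/(2T)})$.*

Theorems 2 and 3 together give the main conclusion.

**Corollary 1.** *Under the conditions of Theorem 3, $\mathfrak R=O(n^{-1/2})$ if and only if $\liminf m/n^{1/(2T)}>0$. If $m\ge n^{1/K}$, then $\mathfrak R\asymp n^{-1/2}+m^{-T}$.*

Take $T=1$, $K\ge2$ and $m=d$. Below degree $\sqrt n$, no estimator is uniformly root-$n$ consistent. For $d\ge n^{1/K}$, the uncorrected estimator of Le and Li already attains the minimax rate in probability.

The obstruction is easy to describe. One survey cannot distinguish a random set of strong ties from twice as many ties of half the strength. The two explanations imply coefficients that differ by order $1/d$.

### 4.2. Bounded pools: the threshold $2K-1$

**Theorem 4 (Number of surveys).** *Fix $p,K,T$ and $1\le d\le m$. Let $r=0$ and $\rho\le\rho_0(p,K,m)$. As $n\to\infty$,*
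$$\mathfrak R\asymp\begin{cases}1,&T\le2K-2,\\ n^{-1/4},&T=2K-1,\\ n^{-1/2},&T\ge2K.\end{cases}$$

The case $K=1$ is adjustment for eigenvector centrality. There, one survey gives the rate $n^{-1/4}$ and two give $n^{-1/2}$.

## 5. Conclusion

Bias correction can replace the degree $d$ by the pool size $m$ in the error $1/d$. In the range of Corollary 1, any further gain requires more surveys, and each survey contributes exactly one factor $1/m$.

For growing $m$, we have not determined the exact rate when $m<n^{1/K}$ or when $K/2<T<2K$. We have also treated the surveys as independent draws from one matrix. Waves collected months apart may violate this assumption.

## Appendix A. Basic tools

Let $H$ be a symmetric random matrix with independent, centered, bounded entries on and above the diagonal. Suppose that $\max_i\sum_j\mathbb EH_{ij}^2\le s_1^2$ and $|H_{ij}|\le s_2$. By Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13), with probability at least $1-1/n$,
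$$\|H\|\le C(s_1+s_2\sqrt{\log n}). \tag{3}$$

Let $G_0,\dots,G_k$ be deterministic complex symmetric matrices and $u,v$ deterministic vectors, all with $\|\cdot\|_\infty\le1$. Define
$$F(H)=n^{-1}u^\top G_0HG_1\cdots HG_kv.$$
Let $\kappa_j$ be the matrix of $j$th cumulants of the entries of $H$. Let $\mathcal P_k$ be the set of partitions of $\{1,\dots,k\}$ without singletons. For a pair $e=\{i,j\}$, let $S_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere.

For $\pi\in\mathcal P_k$ and symmetric matrices $w=(w_B)_{B\in\pi}$, put
$$F_\pi(w)=\frac1n\sum_{(e_B)}\Big\{\prod_{B\in\pi}w_B(e_B)\Big\}\,u^\top G_0S_{e_{B(1)}}G_1\cdots S_{e_{B(k)}}G_kv,$$
where $B(l)$ is the block containing $l$. This expression is multilinear in $w$.

**Lemma 1.** *We have $\mathbb EF=\sum_{\pi\in\mathcal P_k}F_\pi\big((\kappa_{|B|})_{B\in\pi}\big)$, and*
$$|F_\pi(w)|\le\prod_{B\in\pi}\|w_B\|_\infty,\qquad \mathbb E|F-\mathbb EF|^2\le\frac2n\sum_{\pi\in\mathcal P_{2k}}\prod_{B\in\pi}\|\kappa_{|B|}\|_\infty.$$

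*Proof.* Write $H=\sum_eH_eS_e$ and apply the moment–cumulant formula. Joint cumulants of distinct entries vanish, which gives the mean.

Expand $F_\pi$ as a sum over walks, take absolute values, and follow each walk from its starting index.

- The start has $n$ choices.
- Summing over a $G$-step contributes at most $1$.
- Summing over the first step of block $B$ contributes at most $\|w_B\|_\infty$.
- Each later step of that block has at most one continuation, because its edge is already known.

This proves the first bound.

The variance has the same expansion for two walks, restricted to partitions in which some block meets both. Treat the first walk as above. One step of the second walk then uses a known edge, in one of at most two directions. Follow the second walk forwards and then backwards from that step, using the symmetry of the $G_l$. The starting choices number at most $2n$, against the normalization $n^{-2}$. ∎

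**Lemma 2.** *Under Assumption 1, let $H_{t,x}=\hat Q_{t,x}-Q$. For fixed $k\ge1$,*
$$\mathbb E\Big|\sum_{t,x}a_tb_xF(H_{t,x})\Big|\le C\big\{(nd)^{-1/2}+m^{-T}\mathbf 1(k>T)+d^{-\max(R,T)}\mathbf 1(k>R)\big\}.$$

*Proof.* The $j$th cumulant of a Bernoulli$(q)$ variable has the form $\sum_{l=1}^jc_{jl}q^l$. The entry of $\hat Q_{t,x}$ at $e$ is $x/(td)$ times a Binomial$(t,P_e/x)$ variable. Hence, for $j\ge2$,
$$\kappa_j(e)=t^{1-j}\sum_{l=1}^jc_{jl}(x/d)^{j-l}Q_e^l.$$
The matrix with entries $Q_e^l$ has row sums at most $m^{1-l}$. Thus $\|\kappa_j\|_\infty\le Cd^{1-j}$, and Lemma 1 bounds the variance of each $F(H_{t,x})$ by $C/(nd)$.

For the mean, fix $\pi\in\mathcal P_k$ and put $\nu=k-|\pi|$, so that $1\le\nu\le k-1$. By multilinearity, $\pi$ contributes
$$t^{-\nu}\sum_{i=0}^\nu f_ix^i,\qquad |f_i|\le Cd^{-i}m^{-(\nu-i)},$$
where the $f_i$ do not depend on $t$ or $x$. By (2), a term survives the weighted sum only if $\nu\ge T$ and either $i=0$ or $i\ge R$. Terms of the first kind require $k>T$ and are $O(m^{-T})$. Terms of the second kind require $k>R$ and are $O(d^{-\max(R,T)})$. ∎

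## Appendix B. Proofs for Section 3

*Proof of Theorem 1.* By (3), all the matrices $H=H_{t,x}$ satisfy $\|H\|\le Cd^{-1/2}$ with probability tending to one. On this event, for large $n$, the circle $\Gamma$ encloses exactly the $K$ leading eigenvalues of $Q+H$, and
$$\hat\Pi_{t,x}-\Pi=\sum_{k\ge1}\frac1{2\pi \mathrm i}\oint_\Gamma G(z)\{HG(z)\}^k\,dz.$$
In particular, $\|\hat\Pi-\Pi\|=O_P(d^{-1/2})$.

Let $u,v$ be columns of $(X,\mu)$. The terms with $k\ge2\max(R,T)$ contribute $O(d^{-\max(R,T)})$ to $u^\top(\hat\Pi-\Pi)v/n$. Assumption 3 allows us to apply Lemma 2 to each remaining term, uniformly on $\Gamma$. Therefore
$$u^\top(\hat\Pi-\Pi)v/n=O_P(\Delta_n).$$
It follows that $\hat\Omega-\Omega=O_P(\Delta_n)$. The spectral gap of $\Omega$ then gives $\hat\Omega^--\Omega^+=O_P(\Delta_n)$. Since $\epsilon$ is independent of $\hat\Pi$, we also have $X^\top(\hat\Pi-\Pi)\epsilon/n=O_P((nd)^{-1/2})$. These bounds prove the first claim.

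They also give $\hat\sigma=\|(I-\Pi)\epsilon\|/\sqrt n+o_P(1)$. Because $K\rho^2\le\|Q\|_F^2\le n/m=o(n)$, the estimator $\hat\sigma$ is consistent. Slutsky's theorem completes the proof. ∎

*Proof of Proposition 1.* By symmetry, assume $\lambda_K\le\lambda_K'$. Define
$$\phi(z)=\prod_{k=1}^K(\lambda_k-z)(\lambda_k'-z),\qquad \phi_-(z)=\frac{\phi(z)}{\lambda_K-z}.$$
These polynomials have bounded coefficients and degrees $2K$ and $2K-1$. Both vanish at $\lambda_1',\dots,\lambda_K'$, and both are at least $c$ for $z\le\lambda_{K+1}$. At $\lambda_1,\dots,\lambda_K$, the first vanishes and the second is nonnegative. Hence
$$\phi(Q)\Pi=0,\qquad \phi(Q)\succeq c(I-\Pi),\qquad \phi_-(Q)\succeq c(I-\Pi).$$

Let $U,U'$ project onto the ranges of $\Omega,\Omega'$. Let $D_1,D_2$ be the two maxima in the statement. Take a bounded pair $(\theta,t)$ with $X\theta+t\mu'\in S_K(P')$. Both $\phi(Q')$ and $\phi_-(Q')$ annihilate this vector.

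Put $y=\theta+t\beta$ and $w=X\theta+t\mu$, so that $(I-\Pi)w=(I-\Pi)Xy$. Comparing the moments of the two models gives
$$\|n^{-1}X^\top\phi(Q)Xy\|\le CD_1,\qquad c\,y^\top\Omega y\le n^{-1}w^\top\phi_-(Q)w\le CD_2.$$
The matrix $X^\top\phi(Q)X/n$ dominates $c\Omega$ and has the same kernel. Thus $\|Uy\|\le CD$, where $D=\min(D_1,D_2^{1/2})$.

Taking $t=0$ and $\theta\in\ker\Omega'$ gives $\|U(I-U')\|\le CD$. The two projections have equal rank, so $\|U-U'\|\le CD$. Taking $(\theta,t)=(-\beta',1)$ gives $\|U(\beta-\beta')\|\le CD$. The result follows from
$$\beta-\beta'=U(\beta-\beta')+(U-U')\beta'.\qquad∎$$

*Proof of Theorem 2.* Take $R=2K$, and for $0\le j\le2K$ put
$$\hat M_j=\frac1n\sum_{t,x}a_tb_x\Big\{(X,Y)^\top\hat Q_{t,x}^j(X,Y)-\sigma^2\,\mathrm{tr}(\hat Q_{t,x}^j)\,e_{p+1}e_{p+1}^\top\Big\}.$$
Expanding $(Q+H_{t,x})^j$ produces forms $F$ in which the $G_l$ are powers of $Q$.

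Given the thinned surveys, the terms involving $\epsilon$ are centered after the trace correction. As $\hat Q_{t,x}$ has nonnegative entries, their conditional variances are at most $Cn^{-2}\mathbf 1^\top\hat Q_{t,x}^{2j}\mathbf 1$. By Lemma 1 this has expectation $O(1/n)$. Lemma 2 handles the other terms, so
$$\mathbb E\|\hat M_j-M_j\|\le C\{n^{-1/2}+m^{-T}\mathbf 1(j>T)\}.$$

Among members of $\mathcal M$ with the observed $X$, choose one that minimizes $\max_{j\le2K}\|M_j'^\circ-\hat M_j^\circ\|$ to within $1/n$. Report its coefficient. The first inequality of Proposition 1 gives the general bound and the bound for $T\ge2K$.

For $T=2K-1$, fit $\hat M_0,\dots,\hat M_{2K-1}$ instead, and use the second inequality together with Jensen's inequality. ∎

## Appendix C. Proofs for Section 4

### C.1. A chain of communities

We use the standard reduction to testing.

**Lemma 3.** *Consider two priors on $(P,\mu)$ with the same $X$, indexed by $\iota\in\{0,1\}$. Suppose that:*

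- *under prior $\iota$, the triple belongs to $\mathcal M$ on an event $\mathcal G_\iota$ of probability at least $0.9$;*
- *coefficients arising on $\mathcal G_0$ are at distance at least $\Delta$ from those arising on $\mathcal G_1$;*
- *the two marginal laws of the data are within $1/2$ in total variation.*

*Then $\mathfrak R\ge\Delta/20$.*

*Proof.* Select the set of coefficients nearer to $\hat\beta$. The two error probabilities of this test sum to at least $1/2$. So for some $\iota$, with probability at least $0.15$, the event $\mathcal G_\iota$ occurs and $\|\hat\beta-\beta\|\ge\Delta/2$. ∎

**Matching laws.** For $q\ge1$, let $\Lambda_\iota^q$ put mass $2^{-q}\binom{q+1}{j}$ at $j/(q+1)$, for $0\le j\le q+1$ with $j\equiv\iota\pmod 2$. The difference of the two laws is a finite difference of order $q+1$. Their moments therefore agree up to order $q$ and differ at order $q+1$.

**The chain.** Take $L$ communities $C_1,\dots,C_L$ of size $N=2\lfloor n/(3L)\rfloor$, and leave the other nodes isolated. The covariates $X_2,\dots,X_p$ are scaled indicators of disjoint groups of isolated nodes, each of size proportional to $n$. Their coefficients are zero, and they play no further role.

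Put $v_l=\mathbf 1_{C_l}/\sqrt N$ and $V=(v_1,\dots,v_L)$. Let $J$ be the $L\times L$ tridiagonal matrix with diagonal entries $1/(4L)$ and off-diagonal entries $1/(16L)$. It is positive definite. Recall that a symmetric tridiagonal matrix with positive off-diagonal entries has simple eigenvalues, and that its eigenvectors have nonzero first and last coordinates.

Our networks have the form
$$Q=VJV^\top+H,\qquad H\text{ supported on }C_L\times C_L.$$
A walk from $C_1$ needs $L-1$ steps to reach $C_L$, so
$$Q^jv_1=VJ^je_1\qquad(0\le j\le L-1). \tag{4}$$

For large $n$, the matrix $VJV^\top$ has entries at most $1/(2n)$ and row sums at most $1/2$. Its resolvent is
$$z^{-1}(I-VV^\top)+V(z-J)^{-1}V^\top.$$
If $\tau>0$ is not an eigenvalue of $J$, the $\|\cdot\|_\infty$ norm of this resolvent on $\Gamma$ is at most a constant $B_0$.

Fix $0<\eta\le\min\{1/(4B_0),1/(4L)\}$ and suppose $\|H\|_\infty\le2\eta$. Then $\|Q\|_\infty\le1$, and a Neumann series gives $\|G(z)\|_\infty\le2B_0$ on $\Gamma$. If $J$ has $K$ eigenvalues above $\tau$, then Assumption 3 holds for small $\rho$, and $\|\Pi\|_\infty\le2B_0$. Deleting the diagonal of $VJV^\top$ would change no eigenvector of $Q$, so loops are not essential.

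**Enforcing the model.** Given a provisional mean $\mu_0$ and a number $b$, set
$$\delta=(I-\Pi)(\mu_0-bX_1),\qquad \mu=\mu_0-\delta \tag{5}$$
on $\mathcal G_\iota$. Off that event, set $\delta=0$.

On $\mathcal G_\iota$, model (1) then holds exactly with $\beta=be_1$, provided $\Omega$ is nonsingular. If $\mu_0$ and $bX_1$ have bounded entries, so does $\mu$. Replacing $\mu$ by $\mu_0$ changes the law of the data by at most $\sup\|\delta\|/(2\sigma)$ in total variation.

### C.2. Proof of Theorem 3

Take $L=K+1$. Let $\lambda_*$ be the smallest eigenvalue of $J$, and put $\tau$ midway between $\lambda_*$ and the next eigenvalue. With $\gamma=1/\|J^{K-1}e_1\|$, set
$$X_1=\gamma\sqrt n\,VJ^{K-1}e_1,\qquad \mu_0=\gamma\sqrt n\,VJ^Ke_1.$$
Both vectors are deterministic and bounded. The vector $J^{K-1}e_1$ has a nonzero component along the eigenvector of $\lambda_*$. Hence $\Omega\succeq cI$ whenever $\|H\|$ is small.

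Taking $H=0$ and $\mu\in\{0,\sigma X_1/\sqrt n\}$ in Lemma 3 gives $\mathfrak R\ge cn^{-1/2}$. This bound holds for every $K$ and $T$.

**Step 1: the priors.** Let $\bar m\ge m$ satisfy $n^{1/(2K)}\le\bar m\le n^{1/(2T)}$. For $i<j$ in $C_L$, draw independently
$$Z_{ij}\sim\Big(1-\frac{\eta\bar m}{N}\Big)\delta_0+\frac{\eta\bar m}{N}\Lambda_\iota^T,\qquad H_{ij}=H_{ji}=\frac{Z_{ij}-\mathbb EZ_{ij}}{2\bar m},$$
where $\delta_0$ is the point mass at zero. All other entries of $H$ are zero. Then $0\le Q_{ij}\le1/\bar m$.

The probability of any outcome of the $T$ surveys at a given pair is a polynomial of degree at most $T$ in $Z_{ij}$. This polynomial is the same under both priors. So the surveys have the same marginal law under both priors.

Put $h_k=v_L^\top H^kv_L$, and let $\mathcal G_\iota$ be the event that
$$\|H\|_\infty\le2\eta,\qquad \|H\|\le C\bar m^{-1/2},\qquad |h_k-\mathbb E_\iota h_k|\le\bar m^{-T-1/4}\quad(1\le k\le2T).$$
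The first two conditions hold with probability tending to one, by Chernoff's inequality and (3). Since $\|\kappa_j\|_\infty\le C\bar m^{1-j}$, Lemma 1 gives
$$\mathrm{Var}(h_k)\le C/(n\bar m)\le C\bar m^{-2T-1}.$$
By Chebyshev's inequality, $\mathbb P_\iota(\mathcal G_\iota)\to1$.

**Step 2: the coefficient is an eigenvalue.** On $\mathcal G_\iota$, the $K+1$ leading eigenvalues of $Q$ are within $\|H\|$ of those of $J$. The remaining eigenvalues have absolute value at most $\|H\|$. Let $\Pi_0$ project onto the eigenvectors of the remaining eigenvalues.

Apply (5) with $b=\lambda_{K+1}(Q)$. By (4),
$$\mu_0-bX_1=\gamma\sqrt n\,Q^{K-1}(Q-b)v_1.$$
The factor $Q-b$ removes the component along eigenvector $K+1$. Hence
$$\delta=\gamma\sqrt n\,Q^{K-1}(Q-b)\Pi_0v_1.$$
The identity $V=(Q-H)VJ^{-1}$ gives $\|\Pi_0V\|\le C\|H\|$. Therefore
$$\|\delta\|\le C\sqrt n\,\bar m^{-K/2},\qquad \|V^\top\delta\|\le C\bar m^{-1/2}\|\delta\|. \tag{6}$$
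For small $\rho$, the resulting triple lies in $\mathcal M$, and its coefficient is $\beta_1=\lambda_{K+1}(Q)$.

**Step 3: the eigenvalues are separated.** The entries of $H$ have the same cumulants up to order $T$ under both priors. By Lemma 1, only partitions with a block of size at least $T+1$ contribute to $\mathbb E_0h_k-\mathbb E_1h_k$.

- For $k\le T$ there is no such partition.
- For $k>T+1$, each such partition has $\sum_B(|B|-1)\ge T+1$, so it contributes $O(\bar m^{-T-1})$.
- For $k=T+1$, only the one-block partition contributes.

In the last case,
$$\mathbb E_0h_{T+1}-\mathbb E_1h_{T+1}=(N-1)\,\frac{\eta\bar m}{N}\,(2\bar m)^{-T-1}\int z^{T+1}\,d(\Lambda_0^T-\Lambda_1^T),$$
which has absolute value of order $\bar m^{-T}$.

Define
$$s(z)=v_L^\top(z-H)^{-1}v_L=\sum_{k\ge0}h_kz^{-k-1}.$$
Near $\lambda_*$, the terms with $k>2T$ sum to $O(\bar m^{-T-1/2})$. Take any realizations from $\mathcal G_0$ and $\mathcal G_1$, with functions $s_0,s_1$ and coefficients $b_0,b_1$. For large $n$ and real $z$ near $\lambda_*$, we conclude that
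$$|s_0(z)-s_1(z)|\ge c\bar m^{-T}. \tag{7}$$

Suppose $Qw=bw$ with $w\ne0$, and put $y=V^\top w$. Then $w=(b-H)^{-1}VJy$. Thus $y\ne0$ and
$$y=\mathrm{diag}\{1/b,\dots,1/b,s(b)\}\,Jy.$$
Let $\chi$ and $\chi_-$ be the characteristic polynomials of $J$ and of its leading $K\times K$ block. Taking a determinant gives $\chi(b)+\{1/s(b)-b\}\chi_-(b)=0$. Equivalently,
$$s(b)=\Phi(b),\qquad \Phi(z)=\{z-\chi(z)/\chi_-(z)\}^{-1}.$$
By strict interlacing, $\chi(\lambda_*)=0\ne\chi_-(\lambda_*)$. The fixed function $\Phi$ is therefore smooth near $\lambda_*$. The function $s_0$ also has a bounded derivative there. By (7),
$$c\bar m^{-T}\le|s_1(b_1)-s_0(b_1)|\le|\Phi(b_1)-\Phi(b_0)|+|s_0(b_0)-s_0(b_1)|\le C|b_1-b_0|. \tag{8}$$

**Step 4: the rate.** Take $\bar m=\max(m,C_1n^{1/K})$ with $C_1$ large. If $\bar m>n^{1/(2T)}$, the bound $cn^{-1/2}$ already suffices.

Otherwise (6) gives $\|\delta\|\le\sigma/2$. Consider the reference law in which the surveys have their common marginal law and, independently, $Y\sim N(\mu_0,\sigma^2I)$. Under either prior, the law of the data is within $1/4$ of this reference law. Lemma 3 and (8) give the first assertion.

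**Step 5: the exact threshold.** Suppose $m=o(n^{1/(2T)})$. Fix $\zeta\in(0,1)$ and take $\bar m=\zeta n^{1/(2T)}$. Since $K\ge2T$, (6) gives $\|\delta\|\le C_\zeta$. This bound need not be small. We show that $\delta$ is nevertheless undetectable.

Fix a prior and write $A$ for all the surveys. Let $\delta,\delta'$ be conditionally independent copies given $A$. The chi-squared divergence from the reference law is
$$\mathbb E\exp(\delta^\top\delta'/\sigma^2)-1.$$
As $\delta^\top\delta'$ is bounded, it suffices to prove that $\mathbb E(\delta^\top\delta')^2\to0$.

Let $\varrho$ be the maximal correlation between $Z$ and $A$. For independent pairs of variables, the maximal correlation between the two collections equals the largest maximal correlation within a pair (Witsenhausen, 1975). For a single pair, its square is at most the chi-squared divergence from independence. Summing over the outcomes $\mathbf a\in\{0,1\}^T$ at one edge,
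$$\varrho^2\le\sum_{\mathbf a}\sum_z\mathbb P(z\mid\mathbf a)\,\mathbb P(\mathbf a\mid z)-1\le\sum_{\mathbf a\ne0}\max_z\mathbb P(\mathbf a\mid z)\le\frac{2^Td}{\bar m}\to0.$$
With $\Sigma=\mathbb E\delta\delta^\top$, it follows that
$$\mathbb E(\delta^\top\delta')^2=\sum_{i,j}\mathbb E\{\mathbb E(\delta_i\delta_j\mid A)^2\}\le\|\Sigma\|_F^2+\varrho^2C_\zeta^4.$$

The matrix $\Sigma$ vanishes on the isolated nodes and is invariant under permutations within communities. It therefore preserves $\mathrm{col}(V)$, where its norm is $O(1/\bar m)$ by (6). It acts as a scalar on the $(N-1)$-dimensional space of zero-sum vectors in each community. That scalar is at most $\mathrm{tr}(\Sigma)/(N-1)$. Thus
$$\|\Sigma\|_F^2\le\|\Sigma\|\,\mathrm{tr}(\Sigma)\to0.$$

Lemma 3 and (8) now give $\liminf\sqrt n\,\mathfrak R\ge c\zeta^{-T}$, with $c$ independent of $\zeta$. Let $\zeta\downarrow0$. ∎

### C.3. Proof of Theorem 4

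The upper bounds follow from Theorem 2 and the boundedness of $\beta$. The lower bound $cn^{-1/2}$ was proved in Section C.2.

For the other two cases, let $\ell=K-1$ if $T\le2K-2$, and let $\ell=K$ if $T=2K-1$. Constants may now depend on $m$.

**Step 1: the priors.** Take $L=K$ and $\tau=\lambda_{\min}(J)/2$. Fix a perfect matching of $C_K$. On each matched pair $e$, put $H_e=\eta Z_e/m$, with independent $Z_e\sim\Lambda_\iota^{2\ell}$. All other entries of $H$ are zero. Assumptions 1 and 3 hold for every realization.

Each law $\Lambda_\iota^{2\ell}$ has $\ell+1$ atoms. Let $\mathcal G_\iota$ be the event that their empirical frequencies are within $Cn^{-1/2}$ of their probabilities. Choose $C$ so that this event has probability at least $0.9$.

**Step 2: a finite invariant subspace.** Let $\mathcal W$ be the span of $v_1,\dots,v_{K-1}$ and of the vectors supported on $C_K$ that are functions of the matching weight. On $\mathcal G_\iota$ it has dimension $K+\ell$ and is invariant under $Q$. On $\mathcal W^\perp$ we have $Q=H$, and $\|H\|<\tau$. Thus $S_K(P)\subset\mathcal W$.

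As a basis of $\mathcal W$, take $v_1,\dots,v_{K-1}$ followed by the orthonormal polynomials in the matching weight. The first of these polynomials is $v_K$. In this basis $Q$ is tridiagonal with positive off-diagonal entries. It is the sum of $J$, placed in the upper left corner, and the Jacobi matrix of the empirical weight distribution, placed in the lower right corner. The two blocks overlap in entry $(K,K)$.

On $\mathcal G_\iota$, this matrix is within $O(n^{-1/2})$ of its population version $\mathcal J_\iota$. Every entry of a Jacobi matrix of order $\ell+1$, except the last diagonal entry, is determined by the moments up to order $2\ell$. Hence $\mathcal J_0$ and $\mathcal J_1$ differ in exactly that entry. Each eigenvalue is strictly increasing in that entry, because the eigenvectors have nonzero last coordinates.

Let $\psi_\iota$ be the monic polynomial whose roots are the $\ell$ smallest eigenvalues of $\mathcal J_\iota$. We have shown that $\varphi=\psi_0-\psi_1$ is nonzero. Its degree is at most $\ell-1\le K-1$. Also, on $\mathcal G_\iota$,
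$$\|(I-\Pi)\psi_\iota(Q)v_1\|\le Cn^{-1/2}. \tag{9}$$

**Step 3: the regression.** For $g\in(0,1]$ and $\gamma=1/\|\varphi(J)e_1\|$, set
$$X_1=\gamma\sqrt n\,\varphi(Q)v_1,\qquad \mu_0=g\sqrt n\,\psi_0(Q)v_1,\qquad b=\iota g/\gamma.$$
By (4), $X_1$ is deterministic.

The polynomial $\varphi$ cannot vanish at all $\ell$ roots of $\psi_\iota$, and the corresponding eigenvectors have nonzero first coordinates. Thus $\Omega\succeq cI$ on $\mathcal G_\iota$.

Since $\mu_0-bX_1=g\sqrt n\,\psi_\iota(Q)v_1$, the correction in (5) satisfies $\|\delta\|\le Cg$ by (9). For small $\rho$ the corrected triples lie in $\mathcal M$, and their coefficients differ by $g/\gamma$. It remains to compare the two laws of the data when the mean is $\mu_0$.

**Step 4: the case $T\le2K-2$.** Here $\deg\psi_0=K-1$, so $\mu_0$ is deterministic by (4). Since $T\le2\ell$, the surveys have the same law under both priors. Taking $g$ to be a small constant in Lemma 3 gives $\mathfrak R\ge c$.

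**Step 5: the case $T=2K-1$.** Now
$$\psi_0(Q)v_1=V\psi_0(J)e_1+(J^{K-1})_{K1}Hv_K.$$
So $\mu_0$ is a deterministic vector plus $gc_nZ_e$ at both ends of each matched pair $e$. The constant $c_n$ is bounded and is the same under both priors.

Subtract the deterministic vector from $Y$. The data that depend on $Z$ form independent groups, one for each matched pair. A group consists of the survey outcomes $\mathbf a\in\{0,1\}^T$ and two responses $y,y'$. Relative to counting measure times $N(0,\sigma^2I_2)$, its density is
$$f_\iota=\int\mathbb P(\mathbf a\mid z)\exp\Big\{\frac{gc_nz(y+y')-(gc_nz)^2}{\sigma^2}\Big\}\,d\Lambda_\iota^{2\ell}(z).$$

The exponential equals $1+gc_nz(y+y')/\sigma^2+O(g^2e^{C|y+y'|})$. After multiplication by $\mathbb P(\mathbf a\mid z)$, the first two terms are polynomials in $z$ of degree at most $T+1=2\ell$. They therefore integrate equally under both priors.

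Write $\mathbb P(\mathbf a)$ for the common marginal probability of $\mathbf a$. Then
$$|f_0-f_1|\le Cg^2e^{C|y+y'|}\,\mathbb P(\mathbf a),\qquad f_0\ge ce^{-C|y+y'|}\,\mathbb P(\mathbf a).$$
The chi-squared divergence is thus at most $Cg^4$ for one group, and at most $(1+Cg^4)^n-1$ for all the data. Taking $g$ to be a small multiple of $n^{-1/4}$ in Lemma 3 gives $\mathfrak R\ge cn^{-1/4}$. ∎
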